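# Optimal Kernels for Mean-Field Q-learning: Lower Bound and Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel-based Q-learning algorithm (MFC-K-Q) of Gu, Guo, Wei and Xu solves a mean-field control problem on an $\epsilon$-net with relative error $O(\epsilon H)$, where $H=1/(1-\gamma)$ is the effective horizon. This paper determines how much can be gained from a better net and a better kernel. Every nonnegative kernel of bandwidth $\epsilon$, on every net of bounded density, has worst-case relative error $\Omega(\min\{\epsilon\sqrt H,\sqrt\epsilon\})$. This holds already for three states, two actions, and transitions that do not depend on the population. An explicit kernel, built from the subset sums of the state distribution, attains the bound up to a constant when $\epsilon H\le1$, and up to a factor $\log(2+\epsilon H)$ in general. For a fixed relative accuracy its table is polylogarithmic in the horizon, whereas nearest-neighbor projection and standard simplicial interpolation need tables of polynomial size.

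## 1. Introduction

Mean-field control (MFC) replaces a cooperative learning problem with many similar agents by a deterministic control problem on probability distributions. The number of agents disappears, but the new state and action spaces are continuous. A tabular method therefore rounds the population state at every step, and it matters how these errors accumulate over the horizon $H=1/(1-\gamma)$.

One approach projects each distribution to its nearest neighbor in a finite net. It is used in [2, 4, 5]; see also the monograph [3]. Another approach, due to Gu, Guo, Wei and Xu [1], averages over nearby net points with a kernel. With exact data on the net, the proof of their convergence theorem bounds the error in the Q function by
$$\frac{2L_r\,\epsilon}{(1-\gamma)(1-\gamma L_\Phi)},\tag{1.1}$$
where $L_r$ and $L_\Phi\ge1$ are Lipschitz constants. The quantization bounds of [4] have a denominator of the same form. Since the Q function has size $H$, the bound (1.1) is at best a relative error of order $\epsilon H$. It is the same for every kernel, although the experiments in [1] show that the kernel matters.

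**Our work.** We find the best worst-case error that MFC-K-Q can achieve; see Table 1.

- Theorem 3.1 is a lower bound for all nets of bounded density and all kernels on them. The kernel may be biased, discontinuous, position dependent, and tuned to $\gamma$.
- Theorem 5.1 matches it up to a constant for $\epsilon H\le 1$, which is the whole range in which (1.1) is informative. There the optimal absolute error is $\Theta(\epsilon(1-\gamma)^{-3/2})$.
- For longer horizons, a new kernel keeps the relative error at $\sqrt\epsilon$ up to one logarithm. This logarithm is the remaining gap between the two bounds.

| Kernel | Worst-case relative error | Source |
|---|---|---|
| Any kernel | $O(\epsilon H)$ | [1] |
| Nearest neighbor | $\Theta(\min\{\epsilon H,1\})$ | [1], Proposition 6.1 |
| Freudenthal, at least four states | $\Theta(\min\{\epsilon\sqrt H,1\})$ | Theorem 5.1, Proposition 6.1 |
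| Subset-sum kernel | $O(\min\{\epsilon\sqrt H,\sqrt\epsilon\log(2+\epsilon H)\})$ | Theorem 5.1 |
| Any kernel, bounded density | $\Omega(\min\{\epsilon\sqrt H,\sqrt\epsilon\})$ | Theorem 3.1 |

*Table 1. Comparison of kernels.*

**Organization.** Section 2 gives the set-up and Section 3 proves the lower bound. Section 4 constructs the new kernel, and Section 5 analyzes it. Section 6 treats the standard kernels, and Section 7 discusses related work and open questions. The lemmas are proved in the Appendix.

**Notation.** Measures on a finite set are row vectors, and $\mu\cdot f=\sum_x\mu(x)f(x)$. Throughout, $\gamma\in[1/2,1)$ and $\epsilon\in(0,1]$. For a deterministic or random sequence, write
$$\langle a_t\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[a_t].$$
The constant $C$ may change from line to line. It depends only on $|\mathcal X|$, $|\mathcal U|$ and the parameters $\kappa,\Lambda$ below, and never on $\epsilon$ or $\gamma$.

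## 2. MFC and the Kernel-based Bellman Operator

### 2.1. Set-up and Assumptions

The model is that of [1]. An agent has finite state and action spaces $\mathcal X$ and $\mathcal U$. Its reward $\tilde r(x,\mu,u,\nu)$ and transition law $P(x,\mu,u,\nu)$ depend on the population's state distribution $\mu$ and action distribution $\nu$.

Let $\mathcal H=\{h:\mathcal X\to\mathcal P(\mathcal U)\}$ be the set of local policies, and give $\mathcal C=\mathcal P(\mathcal X)\times\mathcal H$ the metric
$$d_{\mathcal C}((\mu,h),(\mu',h'))=\|\mu-\mu'\|_1+\max_x\|h(x)-h'(x)\|_1 .$$
A point $c=(\mu,h)$ has the joint law $m(x,u)=\mu(x)h(x)(u)$, whose second marginal is $\nu$. Set
$$r(c)=\sum_{x,u}m(x,u)\,\tilde r(x,\mu,u,\nu),\qquad \Phi(c)=\sum_{x,u}m(x,u)\,P(x,\mu,u,\nu).$$

**Assumption 2.1 (Regularity).** We have $|\tilde r|\le1$. With respect to $\|\mu-\mu'\|_1+\|\nu-\nu'\|_1$, the reward $\tilde r$ is $1$-Lipschitz and $P$ is $L_P$-Lipschitz in $\ell_1$. For a fixed $\kappa\in[0,1)$, we have $2\gamma L_P\le\kappa(1-\gamma)$.

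The last condition is the hypothesis $\gamma L_\Phi<1$ of [1], where $L_\Phi=2L_P+1$, with its margin made explicit. The assumption gives
$$|r(c)-r(c')|\le3\|m-m'\|_1\le3\,d_{\mathcal C}(c,c'),\tag{2.1}$$
$$\|P(x,\mu,u,\nu)-P(x,\mu',u,\nu')\|_1\le2L_P\|m-m'\|_1\le 4/H.\tag{2.2}$$

An *exact trajectory* is a sequence $c_t=(\mu_t,h_t)$ with $\mu_{t+1}=\Phi(c_t)$. Let $v(\mu)$ be the supremum of $\langle r(c_t)\rangle$ over exact trajectories with $\mu_0=\mu$, and let
$$Q(c)=(1-\gamma)r(c)+\gamma v(\Phi(c)).$$
These are the functions of [1] divided by $H$, so all errors below are relative errors.

### 2.2. Schemes and Preliminary Results

**Definition 2.2 (Scheme).** An *$\epsilon$-scheme* is a finite set $\mathcal C_\epsilon\subset\mathcal C$ with weights $K(c',c)\ge0$, for $c'\in\mathcal C_\epsilon$ and $c\in\mathcal C$, such that
$$\sum_{c'}K(c',c)=1,\qquad K(c',c)=0\ \text{ if } d_{\mathcal C}(c',c)>\epsilon .$$
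It has *density at most $\Lambda$* if every closed ball of radius $\epsilon$ contains at most $\Lambda$ points of $\mathcal C_\epsilon$.

For kernels that are positive on the whole ball, $\Lambda$ is the constant $N_K$ of [1]. Let $\mathcal H_\epsilon$ be the set of local policies occurring in $\mathcal C_\epsilon$, and let $\Gamma_Kq(c)=\sum_{c'}K(c',c)q(c')$. Suppose the simulator is queried at the net points, as in the experiments of [1]. Then MFC-K-Q converges to the unique solution on $\mathcal C_\epsilon$ of
$$Q_\epsilon(c)=(1-\gamma)r(c)+\gamma v_\epsilon(\Phi(c)),\qquad v_\epsilon(y)=\max_{h\in\mathcal H_\epsilon}\Gamma_KQ_\epsilon(y,h).\tag{2.3}$$
The error of the scheme is
$$\mathrm{Err}_\kappa=\sup\|\Gamma_KQ_\epsilon-Q\|_\infty\le2,$$
where the supremum is over all models satisfying Assumption 2.1. The bound (1.1) gives $\mathrm{Err}_\kappa\le6\epsilon H/(1-\kappa)$.

As usual for averaging methods [6], (2.3) is the Bellman equation of a random process, which we call the *rounded chain*. At time $t$, a strategy picks $\tilde h_t\in\mathcal H_\epsilon$ as a function of the past. Then
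$$c_t=(\mu_t,h_t)\sim K(\cdot,(y_t,\tilde h_t)),\qquad y_{t+1}=\Phi(c_t).$$
Let $\mathcal F_t$ be the history up to and including $c_t$.

**Lemma 2.3 (Representation).** $v_\epsilon(y_0)$ is the maximum of $\langle r(c_t)\rangle$ over all strategies for the rounded chain started at $y_0$.

**Lemma 2.4 (Stability).** If bounded nonnegative sequences satisfy $a_t\le b_t+2L_P\sum_{s<t}a_s$, then $\langle a_t\rangle\le\langle b_t\rangle/(1-\kappa)$. Moreover, $Q$ is $3/(1-\kappa)$-Lipschitz.

## 3. Lower Bound for All Kernels

**Theorem 3.1 (Lower bound).** Let $|\mathcal X|\ge3$ and $|\mathcal U|\ge2$. There is $\epsilon_0=\epsilon_0(|\mathcal X|,|\mathcal U|,\Lambda)>0$ such that, for $\epsilon\le\epsilon_0$ and $\gamma\in[1/2,1)$, every $\epsilon$-scheme of density at most $\Lambda$ satisfies
$$\mathrm{Err}_0\ \ge\ C^{-1}\min\{\epsilon\sqrt H,\ \sqrt\epsilon\}.$$

The proof makes one coordinate of the population oscillate slightly, and shows that rounding makes it diffuse. The difficulty is that a biased kernel might pull it back. We therefore test the scheme on two kinds of reward. Accuracy for the first confines the rounded chain. Accuracy for the second produces a coordinate in which the chain is almost a martingale. For a generic oscillation this martingale cannot stay at rest, which limits how tightly it can be confined.

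*Proof of Theorem 3.1.* Put $\delta=\min\{\epsilon,1/H\}$ and $\mathcal E=20\,\mathrm{Err}_0+\epsilon$. The two rewards in Steps 2 and 3 satisfy Assumption 2.1 after division by $20$. By homogeneity, the scheme has error at most $\mathcal E$ for each of them.

Name three states $0,1,2$ and two actions $1,2$. The transitions do not depend on the population:

- An agent in state $0$ moves to state $2$ with probability $\delta$, and otherwise stays.
- Any other agent moves to state $1$ if it plays action $1$, and to state $2$ otherwise. The one exception is that an agent in state $1$ is diverted to state $0$ with probability $\delta$.

For $c=(\mu,h)$, write $z=\mu(0)$ and $w=\mu(1)$. The corresponding coordinates of $\Phi(c)$ are
$$z^+=z+\delta(w-z),\qquad w^+=\nu(1)-m(0,1)-\delta\, m(1,1).\tag{3.1}$$

*Step 1: a family of periodic strategies.* Let $a=1/20$ and $\alpha,\beta\in[0,1]$. Define a sequence of period nine by
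$$(w_0^*,\dots,w_8^*)=a+\tfrac1{300}\,(1,\ 2,\ -3+\alpha,\ 4,\ 5,\ -9+\beta-\alpha,\ 6,\ 7,\ -13-\beta).$$
These nine numbers lie in $[0,1/10]$ and are at least $1/300$ apart. The sums $\psi_t=\sum_{s<t}(w_s^*-a)$ have period nine, lie in $[0,1/20]$, and satisfy
$$\psi_0=0,\qquad\psi_3=\alpha/300,\qquad\psi_6=\beta/300.$$
Choose a $15$-Lipschitz function $\psi:[0,1]\to[0,1/20]$ with $\psi(w_t^*)=\psi_t$.

Let $h_t^*(z)$ be the following local policy. State $0$ plays action $2$. Every other state plays action $1$ with probability $w_{t+1}^*/\max\{1-z,1/2\}$, and action $2$ otherwise. For $z\le1/2$, let $\mu_t^*(z)$ give masses $z,\ w_t^*,\ 1-z-w_t^*$ to the states $0,1,2$. Put $c_t^*(z)=(\mu_t^*(z),h_t^*(z))$. These curves are $C$-Lipschitz in $z$, and $c_0^*,c_3^*,c_6^*$ do not depend on $(\alpha,\beta)$.

Run the rounded chain from $y_0=\mu_0^*(a)$, choosing $\tilde h_t\in\mathcal H_\epsilon$ within $\epsilon$ of $h_t^*(y_t(0))$. Write $z_t,w_t,m_t$ for the quantities attached to $c_t$.

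The policy $h_t$ is within $C\epsilon$ of $h_t^*(z_t)$. By (3.1), $w_{t+1}$ is within $C\epsilon$ of $w_{t+1}^*\min\{1,2(1-z_t)\}$. Also, $y_t$ is supported on $\{0,1,2\}$. Hence, on every sample path,
$$|z_0-a|\le\epsilon,\quad|z_{t+1}-z_t|\le2\epsilon,\quad w_t\le\tfrac1{10}+C\epsilon,\quad m_t(0,1)\le C\epsilon,\tag{3.2}$$
$$d_{\mathcal C}(c_t,c_t^*(z_t))\le C_0\epsilon\quad\text{whenever }z_t\le\tfrac12.\tag{3.3}$$
In particular, $|w_t-w_t^*|\le|z_t-a|+C\epsilon$ always. All constants in this proof are uniform in $(\alpha,\beta)$.

*Step 2: the chain is confined.* Use the reward $|z-a|-p(c)$, where
$$p(c)=|w-a+\psi(w)-\psi(\nu(1))|+15\,m(0,1).$$
This is a function of $(\mu,\nu)$ plus a linear function of $m$, so it is an aggregated reward. Put $I=z-a-\delta\psi(w)$. By (3.1),
$$I^+=(1-\delta)I+\delta\,[w-a+\psi(w)-\psi(w^+)]-\delta^2\psi(w),$$
and therefore $|I^+|\le|I|+\delta p+16\delta^2$.

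Since $\delta H\le1$, every exact trajectory from $y_0$ has $\langle|I_t|\rangle\le\langle p\rangle+C\epsilon$. Thus $v(y_0)\le C\epsilon$, and so $v_\epsilon(y_0)\le C\mathcal E$.

The penalty $p$ vanishes at $c_t^*(z)$. So on our rounded chain, $p(c_t)\le C\epsilon$ when $z_t\le1/2$, by (3.3). When $z_t>1/2$, (3.2) gives $p(c_t)\le\frac1{10}+C\epsilon$. In both cases $p(c_t)\le\frac12|z_t-a|+C\epsilon$. Lemma 2.3 now yields
$$\langle|z_t-a|\rangle\le C\mathcal E.\tag{3.4}$$

*Step 3: an approximate martingale.* Now use the reward
$$H(z-\gamma z^+)=z-\gamma\delta H(w-z).$$
Its discounted sum telescopes, so $Q(c)=z$. Let $\varphi$ be the solution $Q_\epsilon$ of (2.3) for this reward. It does not depend on $(\alpha,\beta)$. From
$$\varphi(c)=z-\gamma z^++\gamma v_\epsilon(\Phi(c)),\qquad|v_\epsilon(\Phi(c))-z^+|\le\mathcal E,$$
we get
$$|\varphi(c)-z|\le\mathcal E,\qquad v_\epsilon(\Phi(c))-\varphi(c)\le z^+-z+\mathcal E/H.$$

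Along the chain of Step 1, define
$$Y_t=\varphi(c_t)-a-\delta\psi_t,\qquad b_t=\mathbb E[Y_{t+1}\mid\mathcal F_t]-Y_t.$$
Then $|Y_0|\le C\mathcal E$ and $\langle|Y_t|\rangle\le C\mathcal E$. Since $\mathbb E[\varphi(c_{t+1})\mid\mathcal F_t]\le v_\epsilon(\Phi(c_t))$,
$$b_t\le\delta\,(|w_t-w_t^*|+|z_t-a|)+\mathcal E/H.$$
By (3.4), $\langle\max\{b_t,0\}\rangle\le C\mathcal E/H$. For every $1$-Lipschitz function $F$, summation by parts gives
$$|\langle F(Y_{t+1})-F(Y_t)\rangle|=\frac{|\langle F(Y_t)-F(Y_0)\rangle|}{\gamma H}\le\frac{C\mathcal E}H.\tag{3.5}$$
Taking $F$ to be the identity, we conclude that $\langle|b_t|\rangle\le C\mathcal E/H$.

For $\ell\in\mathbb R$, put
$$G_t(\ell)=\mathbb E[\,|Y_{t+1}-\ell|\mid\mathcal F_t]-|Y_t-\ell|+|b_t|.$$
Jensen's inequality and (3.5) give a discrete local time bound:
$$G_t(\ell)\ge0,\qquad\langle G_t(\ell)\rangle\le C\mathcal E/H\quad\text{for every }\ell.\tag{3.6}$$

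*Step 4: a generic oscillation.* Define a probability on the net by
$$\pi(c)=(1-\gamma^9)\sum_{k\ge0}\gamma^{9k}\,\mathbb P(c_{9k}=c).$$
By (3.4), $\sum_c\pi(c)|z(c)-a|\le C_1\mathcal E$. We claim that
$$\mathcal E^2\ge C^{-1}\epsilon\,\delta H.\tag{3.7}$$
We may assume $2C_1\mathcal E\le1/4$, since otherwise (3.7) is trivial. We also take $\epsilon_0\le1/60$.

Let $W$ be the set of net points $c$ with
$$|z(c)-a|\le2C_1\mathcal E\quad\text{and}\quad d_{\mathcal C}(c,c_0^*(z(c)))\le C_0\epsilon.$$
Markov's inequality and (3.3) give $\pi(W)\ge1/2$. The set $W$ is covered by $C\mathcal E/\epsilon$ balls of radius $\epsilon$, so $|W|\le C\mathcal E/\epsilon$.

Let $c\in W$ and $i\in\{3,6\}$. By (3.2) and (3.3), if $c_{9k}=c$, then $c_{9k+i}$ belongs to the set $N_i(c)$ of net points within $C\epsilon$ of $c_i^*(z(c))$. We have $|N_i(c)|\le C$, and none of $W$, $N_3(c)$, $N_6(c)$ depends on $(\alpha,\beta)$. Define
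$$\theta(c)=\max_{i\in\{3,6\}}\ \min_{c'\in N_i(c)}\Big|\frac{\varphi(c')-\varphi(c)}\delta-\psi_i\Big|.$$
If $\alpha$ and $\beta$ are independent and uniform, then $\theta(c)\le s$ has probability at most $Cs^2$. So $1/\theta(c)$ has mean at most $C$. We can therefore fix $(\alpha,\beta)$ such that
$$\sum_{c\in W}\frac1{\theta(c)}\le\frac{C\mathcal E}\epsilon.$$

Take $c\in W$ and $\ell=\varphi(c)-a$, and let $i$ attain the maximum in $\theta(c)$. On the event $c_{9k}=c$, we have $Y_{9k}=\ell$ and $|Y_{9k+i}-\ell|\ge\delta\theta(c)$. Since $G_t\ge0$, telescoping on this event gives
$$\delta\theta(c)\,\mathbb P(c_{9k}=c)\le\sum_{j=0}^5\mathbb E\,G_{9k+j}(\ell).$$
Multiply by $(1-\gamma^9)\gamma^{9k}$, sum over $k$, and use (3.6). This gives $\delta\theta(c)\pi(c)\le C\mathcal E/H$. Hence
$$\frac12\le\pi(W)\le\frac{C\mathcal E}{\delta H}\sum_{c\in W}\frac1{\theta(c)}\le\frac{C\mathcal E^2}{\epsilon\,\delta H},$$
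which is (3.7).

*Final step.* Inequality (3.7) says that
$$20\,\mathrm{Err}_0+\epsilon\ge C_2^{-1}\min\{\epsilon\sqrt H,\sqrt\epsilon\}.$$
Take $\epsilon_0\le(2C_2)^{-2}$. If $H\ge(2C_2)^2$, the right side is at least $2\epsilon$, and the theorem follows.

For smaller $H$, it suffices to show $\mathrm{Err}_0\ge\epsilon/(CH)$. Fix $(\mu,h)$. At most $C$ net points lie within $2\epsilon$ of it. So some $\mu'$ within $\epsilon$ of $\mu$ is at distance at least $\epsilon/C$ from all their state components. Let no agent move, and use the reward $\frac12\|\cdot-\mu'\|_1$. Then $Q(\mu',h)=0$, while $Q_\epsilon\ge r/H$ gives $\Gamma_KQ_\epsilon(\mu',h)\ge\epsilon/(CH)$. ∎

## 4. MFC-K-Q with the Subset-sum Kernel

**Definition 4.1 (Unbiased scheme).** An $\epsilon$-scheme is *unbiased* if $\mathcal C_\epsilon=\mathcal S\times\mathcal H_\epsilon$ and
$$K((s,h'),(y,h))=K_0(s,y)\,K_1(h',h),$$
where $K_0(\cdot,y)$ and $K_1(\cdot,h)$ are probabilities with means $y$ and $h$, and $K_1(h,h)=1$ for $h\in\mathcal H_\epsilon$.

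Unbiased rounding can still move mass between groups of states that do not communicate. Such errors are never forgotten. The groups are unknown, so we protect all of them at once.

Let $M=\lceil(|\mathcal X|+|\mathcal U|)/\epsilon\rceil+1$. Cut $\mathcal P(\mathcal X)$ by all the hyperplanes
$$\{\mu:\ \mu(S)=j/M\},\qquad\emptyset\ne S\subsetneq\mathcal X,\quad j\in\mathbb Z.$$
Triangulate the resulting polytopal complex without adding vertices, for instance by a pulling triangulation [18]. Let $\mathcal S$ be its vertex set, and let $K_0(\cdot,y)$ be the barycentric coordinates of $y$. Apply the same construction to $\mathcal P(\mathcal U)$, independently for each $h(x)$, to obtain $\mathcal H_\epsilon$ and $K_1$.

We call this the *subset-sum scheme*. It depends on neither the model nor $\gamma$. Its weights are Lipschitz, and boundedly many are nonzero at each point, so it is admissible in [1].

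**Lemma 4.2 (Geometry).** The subset-sum scheme is an unbiased $\epsilon$-scheme whose density is bounded in terms of $|\mathcal X|$ and $|\mathcal U|$. If $K_0(s,y)>0$, then
$$\lfloor My(S)\rfloor\le Ms(S)\le\lceil My(S)\rceil\quad\text{for all }S\subset\mathcal X.\tag{4.1}$$
The same property holds for the rounding of each $h(x)$.

For the rounded chain of an unbiased scheme, put
$$\xi_t=\mu_t-y_t,\qquad A_t(x,\cdot)=\sum_uh_t(x)(u)\,P(x,\mu_t,u,\nu_t).$$
Then $y_{t+1}=\mu_tA_t$, and the $\xi_t$ are martingale differences with $\|\xi_t\|_1\le\epsilon$.

Property (4.1) lets us charge the variance of $\xi_t$ to a bounded potential. For $f\in\mathbb R^{\mathcal X}$, define
$$B(\mu,f)=\max\Big\{\frac1M\sum_{j=1}^M(\rho_j\cdot f)^2:\ \rho_j\in\mathcal P(\mathcal X),\ \frac1M\sum_{j=1}^M\rho_j=\mu\Big\}.$$

**Lemma 4.3 (Variance budget).** Run the subset-sum scheme under any strategy. Let $f_0,\dots,f_t$ be deterministic with $\|f_s\|_\infty\le\sigma$, and put $\Delta_s=B(\mu_s,f_s)-B(y_s,f_s)$. On every sample path,
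$$\sum_{s\le t}\Delta_s\le\sigma^2+2\sigma\sum_{s<t}\mu_s\cdot|f_s-A_sf_{s+1}|.\tag{4.2}$$
Moreover, for $0<\lambda\le1/(8\sigma\epsilon)$,
$$\mathbb E[(\xi_s\cdot f_s)^2\mid\mathcal F_{s-1}]\le\epsilon\,\mathbb E[\Delta_s\mid\mathcal F_{s-1}],\qquad
\mathbb E\big[e^{\lambda\xi_s\cdot f_s-4\lambda^2\epsilon\Delta_s}\mid\mathcal F_{s-1}\big]\le1.\tag{4.3}$$

## 5. Convergence and Complexity Analysis

### 5.1. Convergence Analysis

**Theorem 5.1 (Convergence).** We have $\mathrm{Err}_\kappa\le C\omega$ in each of the following cases:

1. the scheme is any unbiased $\epsilon$-scheme, and $\omega=\epsilon\sqrt H$;
2. the scheme is the subset-sum scheme, and $\omega=\sqrt\epsilon\,\log(2+\epsilon H)$.

The proof needs two lemmas, each valid in both cases. The first says that the rounded chain can follow a given exact trajectory.

**Lemma 5.2 (Tracking).** $v\le v_\epsilon+C\omega$.

The reverse inequality is harder, because the maximum in (2.3) reacts to past rounding errors and can exploit them. We control this by bounding the noise against all single-agent value functions at once.

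Fix any $(\bar\mu,\bar\nu)$, and let
$$Tf(x)=\max_uP(x,\bar\mu,u,\bar\nu)\cdot f.$$
Let $L=2^J$ be the power of two in $[H,2H)$. Let $\mathcal V$ be the set of sequences $(f_0,\dots,f_{L-1})$ with $\|f_t\|_\infty\le1$ for all $t$, and $\|f_t-Tf_{t+1}\|_\infty\le10/L$ for $t<L-1$.

**Lemma 5.3 (Uniform noise bound).** There is a constant $\omega_0>0$ such that, if $\omega\le\omega_0$, then for every initial state and every strategy,
$$\mathbb E\sup_{f\in\mathcal V}\ \sum_{t<L}\xi_t\cdot f_t\le C\omega.$$

*Proof of Theorem 5.1.* Since $\mathrm{Err}_\kappa\le2$, we may assume $\omega\le\omega_0$. Run the rounded chain from $y_0$ under an optimal strategy. For each sample path, we construct a nearby exact trajectory.

*Step 1: freezing the transitions.* Fix a sample path, and put $P_t(x,u)=P(x,\mu_t,u,\nu_t)$. Let $\mathcal M$ be the set of sequences $\bar m_t\in\mathcal P(\mathcal X\times\mathcal U)$ whose first marginals satisfy
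$$\bar\mu_0=y_0,\qquad\bar\mu_{t+1}=\sum_{x,u}\bar m_t(x,u)P_t(x,u).$$
Let $\mathcal G$ be the set of sequences $g_t\in\mathbb R^{\mathcal X\times\mathcal U}$ with $\|g_t\|_\infty\le(1-\gamma)\gamma^t$. Both sets are convex and compact in the product topology. By the minimax theorem [16] for continuous bi-affine functions on such sets,
$$R:=\min_{\bar m\in\mathcal M}(1-\gamma)\sum_t\gamma^t\|m_t-\bar m_t\|_1
=\max_{g\in\mathcal G}\Big[\sum_tm_t\cdot g_t-\max_{\bar m\in\mathcal M}\sum_t\bar m_t\cdot g_t\Big].$$

Take a maximizing $g$. The inner maximum is a single-agent control problem. Its value is $y_0\cdot f_0$, where
$$f_t(x)=\max_u\,[g_t(x,u)+P_t(x,u)\cdot f_{t+1}],\qquad\|f_t\|_\infty\le\gamma^t.$$
Since $m_t\cdot g_t\le\mu_t\cdot f_t-y_{t+1}\cdot f_{t+1}$, we get $R\le\sum_t\xi_t\cdot f_t$.

By (2.2), $\|f_t-Tf_{t+1}\|_\infty\le5\gamma^t/H\le10\gamma^t/L$. Hence $(\gamma^{-kL}f_{kL+t})_{t<L}\in\mathcal V$ for every $k$. Apply Lemma 5.3 from each time $kL$, conditionally on the past. As $\gamma^L\le1/e$,
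$$\mathbb E R\le\sum_{k\ge0}\gamma^{kL}\,C\omega\le C\omega.$$

*Step 2: restoring the interaction.* Take a minimizing $\bar m$, and write $\bar m_t(x,u)=\bar\mu_t(x)\bar h_t(x)(u)$. Let $m_t^\circ$ be the joint laws of the exact trajectory from $y_0$ with local policies $\bar h_t$. By (2.2),
$$\|m_{t+1}^\circ-\bar m_{t+1}\|_1\le\|m_t^\circ-\bar m_t\|_1+2L_P\|m_t^\circ-m_t\|_1.$$
Since $m_0^\circ=\bar m_0$, it follows that
$$\|m_t^\circ-m_t\|_1\le\|\bar m_t-m_t\|_1+2L_P\sum_{s<t}\|m_s^\circ-m_s\|_1.$$
Apply Lemma 2.4 and (2.1) on the fixed sample path. This gives
$$(1-\gamma)\sum_t\gamma^tr(c_t)\le v(y_0)+\frac{3R}{1-\kappa}.$$
Taking expectations, $v_\epsilon\le v+C\omega$.

*Final step.* Together with Lemma 5.2, this gives $\|v_\epsilon-v\|_\infty\le C\omega$. Hence $|Q_\epsilon-Q|\le C\omega$ on the net. By Lemma 2.4, $\|\Gamma_KQ-Q\|_\infty\le C\epsilon\le C\omega$. The theorem follows. ∎

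### 5.2. Complexity Analysis

The space $\mathcal C$ has dimension $d=|\mathcal X||\mathcal U|-1$. An $\epsilon$-scheme of bounded density therefore has $\Theta(\epsilon^{-d})$ points, and each point costs one simulator call. Solving Theorems 3.1 and 5.1 for $\epsilon$ gives the following.

**Corollary 5.4 (Table size).** Let $\eta\in(0,1)$. The subset-sum scheme achieves $\mathrm{Err}_\kappa\le\eta$ with
$$|\mathcal C_\epsilon|\le C\min\Big\{\frac{\sqrt H}\eta,\ \frac{\log^2(2+\eta^2H)}{\eta^2}\Big\}^d.$$
Every scheme covered by Theorem 3.1 that achieves this accuracy has
$$|\mathcal C_\epsilon|\ge C^{-1}\min\Big\{\frac{\sqrt H}\eta,\ \frac1{\eta^2}\Big\}^d.$$

By comparison, (1.1) asks for order $(H/\eta)^d$ points.

## 6. Comparison with Standard Kernels

Consider the uniform net, whose coordinates are multiples of $1/M$. Here $M\ge2$, and $\epsilon$ is of order $1/M$. *Nearest-neighbor projection* rounds each distribution to a closest grid point. *Freudenthal interpolation* [7, 8] replaces the cumulative sums $F_i=M(y(1)+\dots+y(i))$ by $\lfloor F_i+U\rfloor$, with a single uniform $U\in[0,1)$. The latter scheme is unbiased.

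**Proposition 6.1.** Nearest-neighbor projection has $\mathrm{Err}_0\ge C^{-1}\min\{H/M,1\}$ when $|\mathcal X|\ge2$. Freudenthal interpolation has $\mathrm{Err}_0\ge C^{-1}\min\{\sqrt H/M,1\}$ when $|\mathcal X|\ge4$.

*Proof.* In both examples the actions have no effect.

For the first claim, let agents move from state $1$ to an absorbing state $2$ with probability $\delta=\min\{1/(4M),1/H\}$. Use the reward $\mu(2)$, and start with everyone in state $1$. The rounded chain never moves, so its value is $0$. The true value is $\gamma\delta H/(1+\gamma\delta H)\ge\delta H/3$.

For the second claim, agents in $\{1,3\}$ move to state $1$ with probability $1/M$, and to state $3$ otherwise. Agents in $\{2,4\}$ move to state $2$ with probability $1/M$, and to state $4$ otherwise. Any other states are absorbing and empty. Then $z=\mu(1)+\mu(3)$ is conserved. Start at a grid point with $z_0\in[1/3,2/3]$, and use the reward $|z-z_0|$. The true value is $0$.

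After a transition, $(F_1,F_2,F_3)=(z_t,\ 1,\ 1+Mz_t-z_t)$. So on the rounded chain,
$$M(z_{t+1}-z_t)=\lfloor z_t+U\rfloor+\lfloor1-z_t+U\rfloor-1.$$
This equals $+1$ or $-1$, each with probability $\min\{z_t,1-z_t\}$, and is $0$ otherwise. Hence $\mathbb E[z_t(1-z_t)]\le(1-2/M^2)^tz_0(1-z_0)$.

Put $s_t=\min\{t/M^2,1\}$. Since $z_t$ is a martingale, the last bound gives $\mathbb E(z_t-z_0)^2\ge s_t/C$. Azuma's inequality gives $\mathbb E(z_t-z_0)^4\le Cs_t^2$. By Hölder's inequality, $\mathbb E|z_t-z_0|\ge\sqrt{s_t}/C$. The times $t\ge H$ carry at least $1/8$ of the discounted weight, which proves the claim. ∎

## 7. Discussions and Future Works

**Related works on monotone schemes.** Square-root errors from numerical diffusion are classical. Crandall and Lions [9] proved the half-order rate for monotone schemes for Hamilton–Jacobi equations. Tang and Teng [10] and Şabac [11] proved its sharpness for monotone finite differences for conservation laws. Delarue and Lagoutière [12] explained the half order of the upwind scheme through the fluctuations of a Markov chain, and the proof of Lemma 5.2 uses that idea. First-order bounds for discounted control at a fixed discount rate appear in [13].

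Theorem 3.1 differs from these sharpness results in that it assumes no lattice, no translation invariance and no consistency of the kernel. We are not aware of an earlier bound of this kind for averaging methods. Nor do we know an earlier discretization of MFC whose relative error is logarithmic in the horizon without a mixing assumption.

**Origins of the tools.** The hyperplanes of Section 4 are translates of those in the resonance, or all-subsets, arrangement [14]. Munoz [15] also compares each sample path with an exact flow, for $N$-particle control in continuous time and by a different construction. Lemma 5.3 uses Dudley's chaining method [17].

**Scope.** The results concern the Q function computed from exact data at the net points. They do not cover data collected merely near the net, or the performance of the greedy policy. The controllability assumption of [1] serves to collect data and is not imposed here. The lower bound is about the algorithm family (2.3), not about all learning methods.

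**Open questions.** We do not know whether the logarithm in Theorem 5.1 is necessary. It is also open whether nets of unbounded density, or wider kernels, can do better with the same number of points.

## Appendix A. Proofs of Lemmas

*Proof of Lemma 2.3.* By (2.3),
$$v_\epsilon(y)=\max_{h\in\mathcal H_\epsilon}\sum_cK(c,(y,h))\,[(1-\gamma)r(c)+\gamma v_\epsilon(\Phi(c))].$$
Iterating gives $v_\epsilon(y_0)\ge\langle r(c_t)\rangle$ for every strategy. Equality holds if a maximizer is always chosen. ∎

*Proof of Lemma 2.4.* We have $\langle\sum_{s<t}a_s\rangle=\gamma H\langle a_t\rangle$ and $2L_P\gamma H\le\kappa$. This proves the first claim.

For the second, start exact trajectories at $c$ and $c'$, and use the same local policies from time $1$ on. By (2.2), $a_t=\|m_t-m_t'\|_1$ satisfies $a_t\le d_{\mathcal C}(c,c')+2L_P\sum_{s<t}a_s$. Apply the first claim and (2.1). ∎

*Proof of Lemma 4.2.* Barycentric coordinates are unbiased and fix the vertices. The point $y$ and the support of $K_0(\cdot,y)$ lie in one cell of the complex. On that cell, $M\mu(S)$ stays between two consecutive integers. If $My(S)$ equals one of them, unbiasedness forces $s(S)=y(S)$ on the support. This proves (4.1), and the argument for $h(x)$ is identical.

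Taking singletons in (4.1) shows that the bandwidth is at most $(|\mathcal X|+|\mathcal U|)/M<\epsilon$.

Each vertex solves a nonsingular linear system with coefficients in $\{0,1\}$ and right side in $M^{-1}\mathbb Z$. By Cramer's rule, all coordinates of all net points lie in $(DM)^{-1}\mathbb Z$, for an integer $D$ depending only on $|\mathcal X|$ and $|\mathcal U|$. Since $M\le C/\epsilon$, the density is bounded. ∎

*Proof of Lemma 4.3.* Let $(\rho_j)$ attain $B(\mu_s,f_s)$. The measures $\rho_jA_s$ average to $y_{s+1}$, and
$$(\rho_j\cdot f_s)^2\le(\rho_jA_s\cdot f_{s+1})^2+2\sigma\,\rho_j\cdot|f_s-A_sf_{s+1}|.$$
Thus $B(\mu_s,f_s)\le B(y_{s+1},f_{s+1})+2\sigma\mu_s\cdot|f_s-A_sf_{s+1}|$. Summing over $s$ and using $0\le B\le\sigma^2$ gives (4.2).

For (4.3), condition on $\mathcal F_{s-1}$ and drop the index $s$. Put $n=|\mathcal X|$. Order the states so that $f(x_1)\le\dots\le f(x_n)$, and let $S_i=\{x_1,\dots,x_i\}$. Cut $\mu$, in this order, into $M$ pieces of equal mass. The mean of $f$ on the $j$th piece is
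$$q_j(\mu)=f(x_n)-\sum_{i<n}\big(f(x_{i+1})-f(x_i)\big)\,\chi\big(M\mu(S_i)-j+1\big),$$
where $\chi$ is the projection of $\mathbb R$ onto $[0,1]$.

Among measures of mass $k/M$ dominated by $\mu$, the union of the first $k$ pieces has the smallest integral of $f$. Therefore $(q_j(\mu))_j$ majorizes $(\rho_j\cdot f)_j$ for every decomposition of $\mu$. By convexity of the square,
$$B(\mu,f)=\frac1M\sum_jq_j(\mu)^2,\qquad\text{and also}\qquad\mu\cdot f=\frac1M\sum_jq_j(\mu).$$

Put $d_j=q_j(\mu)-q_j(y)$. Each $q_j$ is affine on the convex set described by (4.1). Hence
$$\mathbb Ed_j=0,\qquad\mathbb E\Delta=\frac1M\sum_j\mathbb Ed_j^2.$$
By (4.1) again, each $i$ contributes to at most one $d_j$. So at most $n$ of the $d_j$ are nonzero, and $\sum_j|d_j|\le2\sigma$. The variable $\Theta=M^{-1}\sum_j|d_j|$ thus satisfies
$$\Theta\le\sigma\epsilon,\qquad\mathbb E\Theta^2\le\frac nM\,\mathbb E\Delta\le\epsilon\,\mathbb E\Delta,\qquad|\xi\cdot f|\le\Theta,\qquad|\Delta|\le2\sigma\Theta.$$
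This gives the first inequality in (4.3).

The variable $V=\lambda\xi\cdot f-4\lambda^2\epsilon\Delta$ satisfies $|V|\le2\lambda\Theta\le1$. Therefore
$$\mathbb Ee^V\le1+\mathbb EV+\mathbb EV^2\le1-4\lambda^2\epsilon\,\mathbb E\Delta+4\lambda^2\,\mathbb E\Theta^2\le1.\qquad∎$$

*Proof of Lemma 5.2.* Let $(\mu_t^\circ,h_t^\circ)$ be an exact trajectory from $y_0$. Write $m_t^\circ$ for its joint laws, $P_t^\circ(x,u)$ for its transition laws, and $A_t^\circ$ for its transition matrices. We consider two perturbations $(\mu_t,h_t)$ of it:

- (a) the $h_t\sim K_1(\cdot,h_t^\circ)$ are drawn independently, and $\mu_t$ follows the exact dynamics from $y_0$;
- (b) all $h_t^\circ$ lie in $\mathcal H_\epsilon$, and $(\mu_t,h_t)$ is the rounded chain from $y_0$ with $\tilde h_t=h_t^\circ$.

We show that $\langle\|m_t-m_t^\circ\|_1\rangle\le C\omega$ for both. This proves the lemma. Indeed, by (a) and (2.1), some deterministic sequence in $\mathcal H_\epsilon$ has exact return at least $v(y_0)-C\omega$. Then (b) and Lemma 2.3 apply to that sequence.

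For both perturbations,
$$\mu_0=y_0+\zeta_0,\qquad\mu_{t+1}=\mu_tA_t^\circ+\zeta_{t+1}+e_t,\qquad\|e_t\|_1\le2L_P\|m_t-m_t^\circ\|_1\le4/H.$$
Here the $\zeta_t$ are martingale differences with $\|\zeta_t\|_1\le\epsilon$. In (b), $\zeta_t=\xi_t$. In (a), $\zeta_0=0$ and
$$\zeta_{t+1}=\sum_{x,u}\mu_t(x)\,(h_t-h_t^\circ)(x)(u)\,P_t^\circ(x,u).$$
Put $N_t=\sum_{s\le t}\zeta_sA_s^\circ\cdots A_{t-1}^\circ$. Then
$$\|m_t-m_t^\circ\|_1\le\epsilon+\|N_t\|_1+2L_P\sum_{s<t}\|m_s-m_s^\circ\|_1.$$
By Lemma 2.4, it suffices to prove $\langle\|N_t\|_1\rangle\le C\omega$.

Fix $t$ and $f$ with $\|f\|_\infty\le1$, and put $f_s=A_s^\circ\cdots A_{t-1}^\circ f$. Then
$$\mathbb E(N_t\cdot f)^2=\sum_{s\le t}\mathbb E(\zeta_s\cdot f_s)^2\le(t+1)\epsilon^2.$$
Take $f$ to be the indicator of each state in turn, and use $\langle t+1\rangle=H$. This settles case 1 of Theorem 5.1. For case 2, it is enough to bound the same sum by $\epsilon(1+8t/H)$.

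For (b), (2.2) gives $\|f_s-A_sf_{s+1}\|_\infty\le4/H$. The bound then follows from (4.2) and (4.3).

For (a), Lemma 4.2 places $h_s(x)(u)$ in a fixed interval $[k/M,(k+1)/M]$ with $k\ge0$. Its variance is therefore at most $h_s^\circ(x)(u)/M$. By Jensen's and the Cauchy–Schwarz inequalities,
$$\begin{aligned}\mathbb E(\zeta_{s+1}\cdot f_{s+1})^2&\le\frac{|\mathcal U|}M\,\mathbb E\sum_{x,u}\mu_s(x)h_s^\circ(x)(u)\big(P_s^\circ(x,u)\cdot f_{s+1}-f_s(x)\big)^2\\&\le\epsilon\,\mathbb E\big[\mu_sA_s^\circ\cdot f_{s+1}^2-\mu_s\cdot f_s^2\big]\\&\le\epsilon\,\big(\mathbb E[\mu_{s+1}\cdot f_{s+1}^2-\mu_s\cdot f_s^2]+4/H\big).\end{aligned}$$
The sum over $s<t$ telescopes to at most $\epsilon(1+4t/H)$. ∎

*Proof of Lemma 5.3.* Write $X(f)=\sum_{t<L}\xi_t\cdot f_t$. The map $T$ is nonexpansive in the sup norm, and $T0=0$.

*Approximating sequences.* For $0\le j\le J$, split $\{0,\dots,L-1\}$ into $2^j$ equal blocks. Given $f\in\mathcal V$, define $f^j$ as follows. At the last time $t$ of each block, round each coordinate of $f_t$ toward zero to a multiple of $2^{-j}$. At all other times, put $f_t^j=Tf_{t+1}^j$. Then
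$$\|f_t^j\|_\infty\le1,\qquad\|f_t^j-f_t\|_\infty\le11\cdot2^{-j}.$$
The defect $\|f_t^j-Tf_{t+1}^j\|_\infty$ vanishes inside blocks, and is at most $22\cdot2^{-j}$ between blocks. So the total defect is at most $22$.

We count these sequences backward in time. There are at most $(2^{j+1}+1)^{|\mathcal X|}$ choices for the last block, and at most $45^{|\mathcal X|}$ for each earlier one. Put $f^{-1}=0$ and $\mathcal D_j=\{f^j-f^{j-1}:f\in\mathcal V\}$. This is a deterministic set with $\log|\mathcal D_j|\le C2^j$, and its elements are bounded by $\sigma_j=33\cdot2^{-j}$.

Let $Z_j=\max_{D\in\mathcal D_j}X(D)$, which is nonnegative because $0\in\mathcal V$. Let $Z=\sum_jZ_j$. For all $f\in\mathcal V$ and all $j$,
$$X(f^j)\le Z,\qquad X(f)\le Z+11\epsilon.$$
So it suffices to bound $\mathbb EZ$.

*Case 1.* The Azuma–Hoeffding inequality and the sub-Gaussian maximal inequality give
$$\mathbb EZ_j\le\epsilon\sigma_j\sqrt{2L\log|\mathcal D_j|}\le C\epsilon\sqrt{H2^{-j}}.\tag{A.1}$$
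Summing over $j$ gives $\mathbb EZ\le C\epsilon\sqrt H$.

*Case 2.* By (A.1), the levels with $2^j>\epsilon H$ contribute at most $C\sqrt\epsilon$ in total. At most $C\log(2+\epsilon H)$ levels remain.

Let $g=f^j$ for any $f\in\mathcal V$ and any $j$. By (2.2), $A_tg_{t+1}\le Tg_{t+1}+4/H$. So the negative parts of $g_t-A_tg_{t+1}$ have sup norms that sum to at most $22+8=30$. On the other hand,
$$\sum_{t<L-1}\mu_t\cdot(g_t-A_tg_{t+1})=X(g)+y_0\cdot g_0-\mu_{L-1}\cdot g_{L-1}\le Z+2.$$
Therefore
$$\sum_{t<L-1}\mu_t\cdot|g_t-A_tg_{t+1}|\le Z+62.$$

Each $D\in\mathcal D_j$ is a difference of two such sequences. Write $\Delta_t(D)$ for its increments in Lemma 4.3. By (4.2), on every sample path,
$$\sum_{t<L}\Delta_t(D)\le C\sigma_j(1+Z)\quad\text{for all }D\in\mathcal D_j.$$

Take $\lambda=1/(8\sigma_j\sqrt\epsilon)$. By (4.3), $\mathbb E\exp\big(\lambda X(D)-4\lambda^2\epsilon\sum_t\Delta_t(D)\big)\le1$ for each $D$. Summing over $D$ and using Jensen's inequality,
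$$\mathbb E\max_{D\in\mathcal D_j}\Big[X(D)-4\lambda\epsilon\sum_t\Delta_t(D)\Big]\le\frac{\log|\mathcal D_j|}\lambda\le C\sqrt\epsilon.$$
Hence $\mathbb EZ_j\le C\sqrt\epsilon\,(1+\mathbb EZ)$. Summing over the levels gives $\mathbb EZ\le C\omega(1+\mathbb EZ)$. Since $Z$ is bounded, this implies $\mathbb EZ\le2C\omega$ whenever $\omega\le\omega_0:=1/(2C)$. ∎
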